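# Learning Mixtures of Bradley–Terry Models from One Comparison per User

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a mixture of Bradley–Terry models, a population consists of $k$ types of users, each with its own utilities for $n$ items. We study the case where every user reports a single pairwise comparison, so that only the average win probabilities can be estimated. These probabilities were known to determine a generic mixture of two types. We prove that, for every $k\ge2$, they determine a generic mixture if and only if $n\ge 2k+1$. We also give an algorithm that recovers all weights and utilities from polynomially many comparisons, in time polynomial in both $n$ and $k$. It applies to arbitrary bounded utilities after a random perturbation of fixed size, and allows $k$ to be as large as $n^{1/4}$ up to logarithmic factors. The algorithm uses the tensor squares of the rows of the win matrix to find a tangent space of the variety on which those rows lie.

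## 1 Introduction

The Bradley–Terry model [3] is the standard model for pairwise preferences, and it underlies reward learning from human feedback. Each item has a utility, and the probability that one item beats another is a logistic function of the difference. When users disagree, one utility vector does not describe the population [14]. The natural replacement is a mixture of $k$ Bradley–Terry models.

Methods with guarantees for such mixtures usually need several comparisons from the same user, or a choice among at least three items. Anonymous pairwise votes provide neither. All that can be estimated from them is the $n\times n$ matrix of win probabilities, averaged over the types. Some mixtures are not determined by this matrix, which has been used as an argument for collecting richer data [6, 7].

Zhang, Zhang, Loh and Liang [20] showed that for two types such failures are exceptional: with five or more items, almost every mixture is identifiable. Two questions remained.

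- Does this hold for more than two types, and how many items does it take?
- Can the types be recovered efficiently from finitely many votes when their number is large?

We answer the first question exactly, and the second positively in a smoothed model.

**Theorem (simplified).** *Let $k\ge 2$. Almost every mixture of $k$ Bradley–Terry models on $n$ items is determined by its win probabilities if $n\ge2k+1$, and almost none is if $n\le 2k$.*

*Suppose further that the weights are at least $w_0$, and that the utilities are arbitrary bounded numbers plus independent uniform perturbations of a fixed width. If $n\ge C_0k^4\log^6(n/(w_0\varepsilon))$, then the mixture can be recovered to accuracy $\varepsilon$ with one comparison per user. The number of users and the running time are polynomial in $n/(w_0\varepsilon)$.*

The formal statements are Corollary 1 and Theorem 2. The degree of the polynomial depends on the utility bound and the perturbation width, but not on $k$.

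Section 2 describes the model and the algorithm. Section 3 gives the necessary condition, the sufficient condition and the recovery guarantee. The two main proofs are in the appendices.

### 1.1 Related Work

The closest work is [20], which proves generic identifiability for two-component mixtures of several ranking models, including Bradley–Terry. Chierichetti, Kumar and Tomkins [7] learn uniform mixtures of two logit models from choices among two and three items, and Tang [15] treats unequal weights. Zhao, Piech and Xia [21] prove generic identifiability for many components from complete rankings. Worst-case obstructions for short rankings appear in [11, 22]. The algorithms of Oh and Shah [12] and Wu et al. [19] handle many types from pairwise data, but they use several comparisons from each user. We know of no earlier guarantee of identifiability or recovery for $k\geq3$ from one comparison per user.

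Our identifiability proof uses the principle of Chiantini and Ciliberto [5] that isolated tangencies force unique decompositions. We prove the version we need. We verify its hypothesis by a degeneration in the spirit of [9], built from Walecki's decomposition of the complete graph [1].

Our algorithm uses linear dependencies among tensor powers of points on a variety, a technique from algebraic subspace clustering [18] and nonlinear matrix completion [13]. It then isolates a span of rank-one matrices by linear equations, as in [4], and applies simultaneous diagonalization [10]. The perturbation model is of the kind used in the smoothed analysis of tensor methods [2].

## 2 Setup and Algorithm

Type $l\in[k]$ has a weight $w_l>0$ and a utility vector $u_l\in\mathbb R^n$, with $\sum_lw_l=1$. A fresh user, shown items $i$ and $j$, prefers $i$ with probability
$$P_{ij}=\sum_{l=1}^k w_l\frac{e^{u_{li}}}{e^{u_{li}}+e^{u_{lj}}}.$$
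Put $g(z)=\tanh(z/2)$. We work with the skew-symmetric matrix
$$T_{ij}=2P_{ij}-1=\sum_l w_l\,g(u_{li}-u_{lj}).$$
The parameters can be recovered only up to relabeling the types and adding a constant to each $u_l$.

Algorithm 1 takes an estimate $\widehat T$ of $T$, the number $k$, a bound $B$ on $|u_{li}|$, and two regularization parameters $\eta,\lambda>0$. We write $\beta=g(2B)<1$, and $Y_i$ and $V_i$ denote rows, viewed as column vectors.

> **Algorithm 1.** Draw two distinct *anchor* items $a,a'$ uniformly at random. Run Steps 1–3 with $a$ to obtain vectors $\hat d_l$, and with $a'$ to obtain vectors $\hat d'_l$.
>
> **1. Tensorize.** Set $Y_{ij}=\widehat T_{ij}-\widehat T_{aj}$ and $K_{ij}=\langle Y_i\otimes Y_i,\,Y_j\otimes Y_j\rangle$. Let $V\in\mathbb R^{n\times k}$ hold the top $k$ orthonormal eigenvectors of $Y^\top(I+\eta^{-2}K)^{-1}Y$.
>
> **2. Separate.** For symmetric $Q\in\mathbb R^{k\times k}$, define
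> $$q(Q)_i=V_i^\top QV_i-V_a^\top QV_a,\qquad r(Q)^2=\min_b\ \|q(Q)-Yb\|^2+\lambda^2\|b\|^2 .$$
> Let $\widehat{\mathcal Q}$ be the span of the bottom $k$ eigenvectors of the quadratic form $r^2$, in the Frobenius inner product.
>
> **3. Diagonalize.** Draw independent standard Gaussians $Q_1,Q_2\in\widehat{\mathcal Q}$. For each eigenvector $\hat\gamma_l$ of $Q_1Q_2^{-1}$, set $\hat f_l=V\hat\gamma_l/(V\hat\gamma_l)_a$. Clip its entries to $[1-\beta^2,1]$ and set $\hat d_{li}=2\operatorname{artanh}\sqrt{1-\hat f_{li}}$.
>
> **4. Triangulate.** Order the $\hat d_l$ by $\hat d_{la'}$ and the $\hat d_l'$ by $\hat d'_{la}$. Set
> $$\hat v_{li}=\frac{\hat d_{li}^2+\hat d_{la'}^2-(\hat d'_{li})^2}{2\hat d_{la'}} .$$
> Fit $\widehat T_{ia}\approx\sum_l\xi_l\,g(\hat v_{li})$, $i\in[n]$, by least squares.
>
> **Output:** $\hat w_l=|\xi_l|$ and $\hat u_l=\operatorname{sign}(\xi_l)\hat v_l$.

### 2.1 The variety of rows and its tangent space

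Call $x_i=(u_{1i},\dots,u_{ki})\in\mathbb R^k$ the *profile* of item $i$. Row $i$ of $T$ is the value at $x_i$ of the map
$$y\mapsto\Big(\sum_lw_l\,g(y_l-u_{lj})\Big)_{j\in[n]} .$$
So the rows lie on a sum of $k$ curves. The tangent space at the anchor's row is spanned by the vectors $f_1,\dots,f_k\in\mathbb R^n$, where
$$s_{li}=g(u_{li}-u_{la}),\qquad f_{li}=1-s_{li}^2. \tag{1}$$
Each $f_l$ involves only one type, and it determines the distances $|u_{li}-u_{la}|$.

We cannot find this tangent space from neighbors of the anchor, since close neighbors in $\mathbb R^k$ require exponentially many items. Step 1 instead looks for signed weights $c_i$ with $\sum_ic_i\,Y_i\otimes Y_i\approx0$. Such weights act like a derivative at $x_a$, so $\sum_ic_iY_i$ is nearly tangent.

Step 2 finds the distinguished basis $f_1,\dots,f_k$. Each column of $Y$ is a sum of functions of single coordinates of the profile. A quadratic form in $f_1,\dots,f_k$ is such a sum only when it has no cross terms.

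## 3 Theory

### 3.1 Limitations of prior theory

No number of items makes every mixture identifiable, as a well-known example shows.

**Example 1.** Take $k=2$, $w_1=w_2=1/2$ and $u_2=-u_1$. Then $T=0$, whatever $u_1$ is.

The appropriate notion is therefore generic identifiability. Normalize $u_{l1}=0$, so that the parameter space $\Theta$ has dimension $kn-1$. Let $\Phi:\Theta\to\mathbb R^{\binom n2}$ send $\theta=(w,u)$ to $(T_{ij})_{i<j}$.

**Definition 1.** A parameter $\theta$ is *identifiable* if every $\theta'\in\Theta$ with $\Phi(\theta')=\Phi(\theta)$ is a relabeling of $\theta$. The model is *generically identifiable* if Lebesgue-almost every $\theta$ is identifiable.

The competitor $\theta'$ need not be generic. It may have repeated types, so mixtures with fewer than $k$ types are included.

The usual tools for many components do not apply directly. One comparison per user supplies no higher moments to decompose. Nor does $T$ have rank $O(k)$: for even $n$, a single type with distinct utilities already gives full rank, by Schur's Pfaffian identity.

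### 3.2 Necessary conditions for generic identifiability

**Lemma 1.** *If $k\ge2$ and $2\le n\le2k$, then almost no $\theta$ is identifiable.*

*Proof.* We have
$$\dim\Theta-\binom n2=\frac{n(2k+1-n)}2-1\ge k-1>0 .$$
The analytic map $\Phi$ attains its maximal rank on an open set of full measure. By the constant rank theorem, its fibers there have positive dimension. ∎

### 3.3 Sufficient conditions for generic identifiability

The parameter count is the only obstruction.

**Theorem 1.** *If $k\geq2$ and $n=2k+1$, then the model is generically identifiable.*

The proof is in Appendix A. In this case there is exactly one more win probability than there are parameters. Larger $n$ follows by restriction.

**Corollary 1.** *For $k,n\ge2$, the model is generically identifiable if and only if $n\ge2k+1$. In that case almost every $\theta$ is determined by the pairs that contain one of the first $2k$ items.*

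*Proof.* Necessity is Lemma 1. By Theorem 1, almost every $\theta$ has distinct weights and has an identifiable restriction to $[2k]\cup\{i\}$ for every $i>2k$. Suppose $\theta'$ agrees with such a $\theta$ on the stated pairs. Each of these restrictions of $\theta'$ is a relabeling of the corresponding restriction of $\theta$. The distinct weights force all the relabelings to coincide. ∎

### 3.4 Efficient recovery

**Definition 2.** The utilities are *$(B,\rho)$-smoothed* if the $u_{li}$ are independent and each is uniform on an interval $I_{li}\subset[-B,B]$ of length $\rho$.

Here we do not normalize $u_{l1}$. The intervals are arbitrary and unknown to the algorithm. For instance, the types may be identical or exactly opposite before the perturbation. The weights are not perturbed and may be equal.

**Theorem 2.** *For all $B,\rho>0$ there is a constant $C_0$ with the following property. Let the utilities be $(B,\rho)$-smoothed, let $\min_lw_l\ge w_0>0$, let $\varepsilon\in(0,1)$, and put $\Lambda=n/(w_0\varepsilon)$. Suppose $n\geq 2$ and*
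$$n\ge C_0k^4\log^6\Lambda .$$
*Form $\widehat T$ from $\lceil\Lambda^{C_0}\rceil$ independent users, each comparing one uniformly random pair. Run Algorithm 1 with the parameters $\eta,\lambda$ specified in Appendix B. With probability at least $0.9$ over the utilities, the data and the algorithm, the output satisfies, after relabeling,*
$$|\hat w_l-w_l|\le\varepsilon,\qquad |(\hat u_{li}-\hat u_{lj})-(u_{li}-u_{lj})|\le\varepsilon\qquad\text{for all }l,i,j .$$
*The running time is polynomial in $\Lambda$.*

The proof is in Appendix B.

### 3.5 Tightness of bounds

The threshold $2k+1$ is exact. Corollary 1 uses fewer than $2kn$ distinct pairs, and the dimension argument of Lemma 1 shows that at least $kn-1$ are needed.

We do not claim that Theorem 2 is tight. It needs about $k^4$ items. Its exponent depends on $B$ and $\rho$, so the guarantee is polynomial only when these are fixed.

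## 4 Conclusion

One comparison per user determines a generic mixture of $k$ Bradley–Terry models as soon as there are $2k+1$ items. With polynomially many items and smoothed utilities, linear algebra on the tensor squares of the rows recovers the mixture. It remains open whether efficient recovery is possible with $O(k)$ items, and whether the dependence on $1/\rho$ can be made polynomial.

## Appendix A. Proof of Theorem 1

Let $n=2k+1$ and let $E$ be the set of pairs, so $|E|=kn$. For a normalized utility vector $v$, put $G(v)=(g(v_i-v_j))_{i<j}\in\mathbb R^E$. The map $G$ is injective, and $\Phi(w,u)=\sum_lw_lG(u_l)$.

Let $J(u)$ be the $kn\times(kn-1)$ matrix with the following columns:

- the $n-1$ partial derivatives of $G$ at each $u_l$;
- the $k-1$ consecutive differences $G(u_l)-G(u_{l-1})$.

For every $w$, the image of $d\Phi(w,u)$ is the column space of $J(u)$. When $J(u)$ has full rank, let $\omega(u)$ be a normal vector to that space. The function $v\mapsto\langle\omega(u),G(v)\rangle$ then has critical points at $u_1,\dots,u_k$, and takes the same value at all of them.

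Call $u$ *regular* if $J(u)$ has full rank and all $k$ of these critical points have nonsingular Hessians. Neither condition depends on the coordinates used for each $u_l$.

**Lemma 2.** *The regular points form a dense open set.*

*Proof.* Take $\omega(u)$ to be the vector of signed maximal minors of $J(u)$, which is zero when the rank is not full. The $k$ Hessian determinants are then analytic in $u$, and $u$ is regular exactly when none of them vanishes. By symmetry among the types, it suffices to find one point where $J$ has full rank and one Hessian is nonsingular.

*Step 1: $k$ orderings.* Label the items by $\mathbb Z_{2k}\cup\{\infty\}$ and the types by $0,\dots,k-1$. Let
$$(z_0,\dots,z_{2k-1})=(0,1,-1,2,-2,\dots,k).$$
Consecutive terms give exactly the pairs with sum $0$ or $1$. Hence the cycles
$$\infty,\ l+z_0,\ \dots,\ l+z_{2k-1},\ \infty\qquad(0\le l<k)$$
partition $E$. This is Walecki's decomposition.

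The edge $\{l+z_{k-1},l+z_k\}$ is a *diameter*, meaning a pair $\{x,x+k\}$. Removing it from cycle $l$ leaves the path
$$\pi_l=(l+z_k,\dots,l+z_{2k-1},\ \infty,\ l+z_0,\dots,l+z_{k-1}).$$
So $E$ is the disjoint union of these $k$ paths and the $k$ diameters. We regard $\pi_l$ as an ordering, with positions $0,\dots,2k$.

The last $k$ entries of $\pi_l$ form an arc of $k$ consecutive residues, which contains one end of each diameter. From $\pi_{l-1}$ to $\pi_l$ this arc rotates by one step, so exactly one diameter reverses its order. The diameters reversed for $l=1,\dots,k-1$ are distinct. The remaining diameter $e^*$ is ordered in the same way by every $\pi_l$. It was removed from some cycle $l^*$, so it joins the first and last entries of $\pi_{l^*}$.

*Step 2: the rank.* For type $l$, use the coordinates
$$t_{lr}=\exp\big(u_{l,\pi_l(r)}-u_{l,\pi_l(r-1)}\big),\qquad 1\le r\le2k .$$
The entry of $G(u_l)$ for the items in positions $p<r$ is
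$$\pm\frac{1-\mu}{1+\mu},\qquad \mu=t_{l,p+1}\cdots t_{lr}. \tag{2}$$
This extends analytically to a neighborhood of $t=0$. We compute $J$ in these coordinates.

At $t=0$, the derivative in $t_{lr}$ is $\pm2$ times the unit vector of the $r$th edge of $\pi_l$. Modulo these unit vectors, $G(u_l)-G(u_{l-1})$ is $\pm2$ times the unit vector of the reversed diameter. Therefore deleting row $e^*$ from $J$ leaves an invertible matrix at $t=0$, and hence also nearby.

*Step 3: the Hessian.* Set $t_{l^*r}=\tau$ for all $r$, with $\tau>0$ small, and keep the other types at $0$. By (2), row $e^*$ of $J$ is $O(\tau^{2k-1})$. So the normal vector with $\omega_{e^*}=1$ has all its other entries $O(\tau^{2k-1})$.

For type $l^*$, the monomial $\mu$ of the pair $e^*$ is the product of all $2k$ coordinates. The Hessian of $\langle\omega,G\rangle$ at that type is therefore
$$\mp2\tau^{2k-2}(\mathbf 1\mathbf 1^\top-I)+O(\tau^{2k-1}).$$
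The matrix $\mathbf 1\mathbf 1^\top-I$ has eigenvalues $2k-1$ and $-1$, so the Hessian is nonsingular for small $\tau$.

Fix such a $\tau$. Both properties persist when the zero coordinates are made slightly positive, and the resulting point corresponds to finite utilities. ∎

*Proof of Theorem 1.* In the coordinates $(w,e^u)$, the non-identifiable set is semialgebraic. Suppose it has positive measure, and hence nonempty interior. Semialgebraic families of nonempty sets admit semialgebraic selections, and semialgebraic maps are $C^2$ on a dense open subset of an open domain [17]. So on some open set there is a $C^2$ map
$$\psi:(w,u)\mapsto(w',u')$$
such that $\Phi\circ\psi=\Phi$ and $\psi(\theta)$ is never a relabeling of $\theta$.

By Lemma 2 we may shrink the domain so that $u$ is regular. Then $d\Phi(\theta)$ is injective. The identity $d\Phi(\theta)=d\Phi(\psi(\theta))\,d\psi(\theta)$ shows that $\psi$ is a local diffeomorphism, and that the two differentials of $\Phi$ have the same image. Shrink the domain again, to a product of a ball of weights and a ball of utilities, so that $u'$ is also regular. Now $\omega(u')$ is proportional to $\omega(u)$.

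Fix $u$ and vary $w$. Each $u'_m$ moves continuously through nondegenerate critical points of the fixed function $\langle\omega(u),G(\cdot)\rangle$. Such points are isolated, so $u'$ depends only on $u$.

It follows that an open piece of the affine span of the $G(u_l)$ lies in the affine span of the $G(u'_m)$. By regularity both spans have dimension $k-1$, so they are equal. Hence there are $C^2$ functions $\alpha_{ml}$ with
$$G(u'_m(u))=\sum_l\alpha_{ml}(u)\,G(u_l),\qquad\sum_l\alpha_{ml}(u)=1 .$$

Fix $\bar u$ in the domain, and let $h(v)=\langle\omega(\bar u),G(v)-G(\bar u_1)\rangle$. Then
$$h(u'_m(u))=\sum_l\alpha_{ml}(u)\,h(u_l).$$
We compare the Hessians of the two sides with respect to $u$, at $\bar u$.

- Since $u'_m(\bar u)$ is a critical point of $h$, the Hessian of the left side has rank at most $n-1$.
- Since $h$ and $dh$ vanish at each $\bar u_l$, the Hessian of the right side is block diagonal, with blocks $\alpha_{ml}(\bar u)\nabla^2h(\bar u_l)$. Each $\nabla^2h(\bar u_l)$ has rank $n-1$.

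So for each $m$ exactly one $\alpha_{ml}(\bar u)$ is nonzero, and it equals $1$. Thus $u'_m(\bar u)=\bar u_l$ for that $l$. The $u'_m$ are distinct by regularity, so they are a permutation of the $\bar u_l$. Affine independence of the $G(\bar u_l)$ makes the weights agree under the same permutation. This contradicts the choice of $\psi$. ∎

## Appendix B. Proof of Theorem 2

**Conventions.** The letter $C$ denotes constants that depend only on $B$ and $\rho$. We write $X\lesssim X'$ if $X\le\Lambda^CX'$, and $X\approx_\delta X'$ if $\|X-X'\|\lesssim\delta$. All dimensions are polynomial in $\Lambda$, so the choice among the usual norms does not matter here.

Set
$$\alpha=\Lambda^{-A_1},\qquad H=\Lambda^{A_2},\qquad\nu=\Lambda^{-A_3},\qquad\lambda=\alpha/H,\qquad\eta=\alpha/H^2 .$$
The constants $A_1,A_2,A_3,C_0$ are chosen sufficiently large, in that order. The exponents hidden in $\lesssim$ never depend on them. In particular, $\nu\le\eta\le\lambda\le\alpha$.

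By the Chernoff and Hoeffding bounds, $O(n^2\nu^{-2}\log n)$ users give $\max_{ij}|\widehat T_{ij}-T_{ij}|\le\nu$ with probability at least $0.99$. We assume this from now on. With $s_l$ as in (1), the addition formula for $\tanh$ gives
$$Y_{ij}\approx_\nu\sum_lw_l\big[g(u_{li}-u_{lj})-g(u_{la}-u_{lj})\big]=\sum_lw_l\,\frac{s_{li}(1-s_{lj}^2)}{1-s_{li}s_{lj}} . \tag{3}$$
Note that $|s_{li}|\le\beta$. Powers and products of vectors are taken entrywise, and $e_a$ is the unit vector of item $a$.

Call a function on $\mathbb R^k$ *admissible* if it is a linear combination, with total absolute coefficient $\lesssim1$, of products $\varphi(y_l)\chi(y_m)$. Here $l=m$ is allowed, and $\varphi,\chi$ are real on $\mathbb R$ and are holomorphic and bounded by $1$ on the strip $|\operatorname{Im}z|<\pi/2$. Real translates of $g$ and their powers satisfy these conditions.

Let $\mathcal B_a=\prod_lI_{la}$ be the box in which the anchor's profile lies. The first lemma shows that signed combinations of the actual items can imitate an item with any profile in this box.

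**Lemma 3.** *With probability at least $0.99$ over the utilities and a uniform anchor $a$, there is a polynomial map $c:\mathbb R^k\to\mathbb R^n$ with the following properties. Put $c^l=\partial_lc(x_a)$. For all $y\in\mathcal B_a$, all $l$, and all admissible $\phi$,*
$$\|c(y)\|,\ \|c^l\|\lesssim1,\qquad\sum_ic_i(y)\phi(x_i)\approx_\nu\phi(y),\qquad\sum_ic^l_i\,\phi(x_i)\approx_\nu\partial_l\phi(x_a).$$

*Proof.* The Chebyshev coefficients on $[-B,B]$ of a function holomorphic and bounded by $1$ on the strip decay geometrically, at a rate that depends only on $B$ [16, Theorem 8.1]. So for some $D=O(\log(1/\nu))$, every such function is within $\nu$ in $C^1[-B,B]$ of a polynomial of degree $D$.

Let $\mathcal P$ be the span of the monomials $y_l^py_m^q$ with $l,m\in[k]$ and $0\le p,q\le D$. It suffices to prove the norm bounds together with exact identities for $\phi\in\mathcal P$. Put
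$$N=\dim\mathcal P\le k^2(D+1)^2,\qquad L=N(2D+1)^2 .$$
The hypothesis on $n$ gives $n\ge400NL$.

The exponent set of $\mathcal P$ is downward closed. So for the uniform measure on any box, $\mathcal P$ has an orthonormal basis of products of Legendre polynomials. Each basis element is bounded by $2D+1$ on the box. Cauchy–Schwarz gives the standard bound (cf. [8])
$$\sup_{\mathcal B_a}\phi^2\le L\ \mathbb E_{y\sim\mathcal B_a}\,\phi(y)^2\qquad(\phi\in\mathcal P). \tag{4}$$

Let $p(y)\in\mathbb R^N$ list a basis of $\mathcal P$. The matrix $A=\sum_{i\ne a}p(x_i)p(x_i)^\top$ is almost surely invertible, since the profiles are independent with densities and $n-1\ge N$. Define
$$c_a=0,\qquad c_i(y)=p(x_i)^\top A^{-1}p(y)\quad(i\ne a).$$
Then $\sum_ic_i(y)\phi(x_i)=\phi(y)$ for all $\phi\in\mathcal P$ and all $y$. Differentiating gives the identity for $c^l$.

Let $R(y)=\|c(y)\|^2=p(y)^\top A^{-1}p(y)$. The leverage score of $p(x_a)$ among $p(x_1),\dots,p(x_n)$ is $R(x_a)/(1+R(x_a))$. The $n$ leverage scores sum to $N$ and $a$ is uniform, so
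$$\Pr[R(x_a)>1]\le2N/n .$$

Now condition on $a$ and the other profiles. This fixes $R$ and $M=\sup_{\mathcal B_a}R$, while $x_a$ remains uniform on $\mathcal B_a$. Applying (4) to each $c_i$ gives, conditionally,
$$M/L\le\mathbb E\,R(x_a)\le1+M\Pr[R(x_a)>1].$$
If $M>2L$, this conditional probability is at least $1/(2L)$. Hence
$$\Pr[M>2L]\le4NL/n\le0.01 .$$

When $M\le2L$, we have $\|c(y)\|\le\sqrt n$ on $\mathcal B_a$. For a unit vector $e$, the polynomial $\langle e,c(y)\rangle$ has degree at most $2D$ in $y_l$. Markov's inequality for polynomials then gives $\|c^l\|\le8D^2\sqrt n/\rho$. This is $\lesssim1$ because $D\le n$. ∎

Assume the conclusion of Lemma 3. Choose signs $\sigma_l$ with $u_{la}+\sigma_l\rho/2\in I_{la}$. Let $y^l$ be $x_a$ with coordinate $l$ moved by $\sigma_l\rho/2$. For $l\neq m$, let $y^{lm}$ be $x_a$ with both coordinates moved in this way.

Put $\zeta=g(\rho/2)$, $S=[s_1\cdots s_k]$ and $F=[f_1\cdots f_k]$. Lemma 3 gives
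$$\langle c(y^l)-e_a,s_m\rangle\approx_\nu\sigma_l\zeta\,\delta_{lm},\qquad\langle c(y^l)-e_a,f_m\rangle\approx_\nu-\zeta^2\delta_{lm}.$$
These test vectors have norm $\lesssim1$, so
$$\sigma_{\min}(S)\gtrsim1,\qquad\sigma_{\min}(F)\gtrsim1. \tag{5}$$

**Lemma 4.** *For every $l$ and every integer $p\ge1$, there is $b\in\mathbb R^n$ with $\|b\|\le H$ and $\|Yb-s_l^p\|_\infty\le\alpha$.*

*Proof.* Fix a constant $\tau\in(0,\zeta]$ such that $\kappa=\beta(1+\tau)/(1-\tau)<1$. Given $t$ with $\sigma_lt\in[\tau/2,\tau]$, let $y\in\mathcal B_a$ be $x_a$ with coordinate $l$ moved by $g^{-1}(t)$.

Apply Lemma 3 to (3), viewed as a function of the profile $x_j$. Writing $s=s_{li}$, we get
$$\big(Y(c(y)-e_a)\big)_i\approx_\nu w_l\frac{st(s-t)}{1-st},\qquad(Yc^l)_i\approx_\nu\frac{w_ls^2}2 .$$
So the vector $b_t=(2tc^l-c(y)+e_a)/(w_lt^2)$ satisfies
$$\|b_t\|\lesssim1,\qquad(Yb_t)_i\approx_\nu\frac{s(1-s^2)}{1-st}. \tag{6}$$

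It remains to approximate $h(s)=s^{p-1}/(1-s^2)$ by a combination of the functions $1/(1-st)$. For an integer $d\geq 1$, set
$$t_r=\sigma_l\frac\tau2\Big(1+\frac rd\Big)\quad(1\le r\le d),\qquad\Pi(s)=\prod_r(1-st_r).$$
The Taylor coefficients of $h$ are $0$ or $1$, so those of $h\Pi$ are at most $(1+\tau)^d$ in absolute value. Let $U$ be the Taylor polynomial of $h\Pi$ of degree $d-1$. Since $|\Pi|\ge(1-\tau)^d$ on $[-\beta,\beta]$,
$$|h-U/\Pi|\le\kappa^d/(1-\beta)\qquad\text{on }[-\beta,\beta].$$

By partial fractions,
$$\frac{U(s)}{\Pi(s)}=\sum_r\frac{z_r}{1-st_r},\qquad z_r=\frac{t_r^{d-1}U(1/t_r)}{\prod_{r'\ne r}(t_r-t_{r'})}.$$
The numerator of $z_r$ is at most $d(1+\tau)^d$ in absolute value. The denominator has absolute value
$$\Big(\frac{\tau}{2d}\Big)^{d-1}(r-1)!\,(d-r)!\ge\Big(\frac{\tau}{4e}\Big)^{d-1}.$$
Thus $\sum_r|z_r|\le C^d$.

Choose $d=O(\log(1/\alpha))$ with $\kappa^d/(1-\beta)\le\alpha/2$, and put $b=\sum_rz_rb_{t_r}$. Then $\|b\|\lesssim\alpha^{-C}$, so $\|b\|\le H$ for large $A_2$. The errors in (6) contribute $\lesssim\alpha^{-C}\nu$, which is at most $\alpha/2$ for large $A_3$. None of these bounds depends on $p$. ∎

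**Lemma 5.** *The column space of $F$ has an orthonormal basis $V^\circ$ with $V\approx_\alpha V^\circ$.*

*Proof.* Let $W=(I+\eta^{-2}K)^{-1/2}$. The columns of $V$ are the top $k$ left singular vectors of $Y^\top W$. For any $z\in\mathbb R^n$,
$$\|W^{-1}z\|^2=\|z\|^2+\eta^{-2}\Big\|\sum_iz_iY_iY_i^\top\Big\|_F^2 . \tag{7}$$

We first show that $\sigma_k(Y^\top W)\gtrsim1$. As a function of $x_i$, the right side of (3) is admissible and vanishes at $x_a$. A product of two such functions is admissible and has zero gradient at $x_a$. Since $g'=(1-g^2)/2$, Lemma 3 gives
$$Y^\top c^l\approx_\nu\tfrac12w_lf_l,\qquad\sum_ic_i^l\,Y_iY_i^\top\approx_\nu0 .$$
By (7) and $\nu\le\eta$, we have $\|W^{-1}c^l\|\lesssim1$. Together with (5), this proves the claim.

Next let $\|W^{-1}z\|\le1$, and put $\mu_{lp}=\sum_iz_is_{li}^p$. For $p\ge2$, take $b$ and $b'$ from Lemma 4 for $s_l$ and $s_l^{p-1}$. By (7),
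$$|\mu_{lp}|\le\Big|\sum_iz_i(Yb)_i(Yb')_i\Big|+3\sqrt n\,\alpha\le\eta H^2+3\sqrt n\,\alpha\lesssim\alpha .$$
Expanding (3) as a geometric series gives
$$(Y^\top z)_j\approx_\nu\sum_lw_lf_{lj}\sum_{p\ge1}s_{lj}^{p-1}\mu_{lp}\approx_\alpha\sum_lw_l\mu_{l1}f_{lj}.$$
So $Y^\top W$ maps the unit ball to within $\lesssim\alpha$ of the column space of $F$.

Since $\sigma_k(Y^\top W)\gtrsim1$, every column of $V$ is within $\lesssim\alpha$ of that space. Both spaces have dimension $k$, and the lemma follows. ∎

Put $\Gamma=(V^\circ)^\top F$, with columns $\gamma_l$, so that $V^\circ\gamma_l=f_l$. By (5), $\|\Gamma\|\lesssim1$ and $\|\Gamma^{-1}\|\lesssim1$. Let $\mathcal Q$ be the $k$-dimensional span of the matrices $\gamma_l\gamma_l^\top$.

**Lemma 6.** *The orthogonal projections onto $\widehat{\mathcal Q}$ and $\mathcal Q$ differ by $\lesssim\alpha$.*

*Proof.* Let $Q$ be symmetric with $\|Q\|_F=1$, and write $Q=\Gamma Z\Gamma^\top$. Then $\|Z\|\lesssim1$. By Lemma 5 and $f_{la}=1$,
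$$q(Q)\approx_\alpha\sum_{l,m}Z_{lm}(f_lf_m-\mathbf 1). \tag{8}$$

If $Q\in\mathcal Q$, then $Z$ is diagonal. Since $f_l^2-\mathbf 1=s_l^4-2s_l^2$, Lemma 4 gives $r(Q)\lesssim\alpha+\lambda H\lesssim\alpha$. By the Courant–Fischer theorem, $r(Q)\lesssim\alpha$ also holds for every unit $Q\in\widehat{\mathcal Q}$.

Now take a unit $Q\in\widehat{\mathcal Q}$ and indices $l\ne m$. Put
$$z=c(y^{lm})-c(y^l)-c(y^m)+e_a .$$
By Lemma 3, pairing with $z$ computes the mixed difference of an admissible function in coordinates $l$ and $m$, with error $\lesssim\nu$. Mixed differences vanish on functions of a single coordinate, so $Y^\top z\approx_\nu0$ by (3).

The mixed difference of $f_lf_m$ is $\zeta^4$. The products in (8) for all other unordered pairs of indices have mixed difference zero. Hence
$$\langle z,q(Q)\rangle\approx_\alpha2\zeta^4Z_{lm}.$$
On the other hand, if $b$ attains the minimum that defines $r(Q)$, then
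$$|\langle z,q(Q)\rangle|\le\|z\|\,\|q(Q)-Yb\|+\|Y^\top z\|\,\|b\|\lesssim(1+\nu/\lambda)\,r(Q)\lesssim\alpha .$$
So all off-diagonal entries of $Z$ are $\lesssim\alpha$, and $Q$ is within $\lesssim\alpha$ of $\mathcal Q$. The two spaces have the same dimension, which proves the lemma. ∎

*Proof of Theorem 2.* We first analyze Step 3. Realize $Q_1,Q_2$ as the projections onto $\widehat{\mathcal Q}$ of independent standard Gaussian symmetric matrices. The projections of the same matrices onto $\mathcal Q$ have the form $\Gamma\operatorname{diag}(h_1)\Gamma^\top$ and $\Gamma\operatorname{diag}(h_2)\Gamma^\top$. Here $h_1,h_2$ are independent centered Gaussian vectors whose covariance eigenvalues lie between $\Lambda^{-C}$ and $\Lambda^C$.

With probability at least $0.99$, all of the following hold:

- The two Gaussian matrices have norm $\lesssim1$.
- Every $|h_{2l}|$ is $\gtrsim1$.
- The ratios $h_{1l}/h_{2l}$ are pairwise $\gtrsim1$ apart.

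These follow from Gaussian tail and density bounds and a union bound. For the last one, condition on an $h_2$ of norm $\lesssim1$. Each difference of ratios is then Gaussian with variance $\gtrsim1$.

On this event, Lemma 6 gives
$$\Gamma^{-1}Q_1Q_2^{-1}\Gamma\approx_\alpha\operatorname{diag}(h_{1l}/h_{2l}).$$
For large $A_1$, the Gershgorin discs of the left side are disjoint, so its eigenvalues are real and simple. Because of the gaps, its suitably scaled eigenvectors are within $\lesssim\alpha$ of the coordinate vectors.

After relabeling and scaling, we therefore have $\hat\gamma_l\approx_\alpha\gamma_l$, and so $V\hat\gamma_l\approx_\alpha f_l$. Since $f_{la}=1$, it follows that $\hat f_l\approx_\alpha f_l$. Clipping preserves this. The function $f\mapsto(2\operatorname{artanh}\sqrt{1-f})^2$ is Lipschitz on $[1-\beta^2,1]$. Applying the argument to both anchors gives
$$\hat d_{li}^2\approx_\alpha(u_{li}-u_{la})^2,\qquad(\hat d'_{li})^2\approx_\alpha(u_{li}-u_{la'})^2,$$
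up to a separate relabeling for each anchor.

We turn to Step 4. Put $\Delta_l=u_{la'}-u_{la}$. Given the anchors, the variables $|\Delta_l|$ are independent, with densities at most $2/\rho$. So with probability at least $0.99$, the numbers $0,|\Delta_1|,\dots,|\Delta_k|$ are pairwise $\gtrsim1$ apart. The ordering in Step 4 then matches the two lists correctly. Since
$$(u_{li}-u_{la})^2+\Delta_l^2-(u_{li}-u_{la'})^2=2\Delta_l(u_{li}-u_{la}),$$
we obtain
$$\hat v_{li}\approx_\alpha\operatorname{sign}(\Delta_l)(u_{li}-u_{la}).$$

Column $a$ of $T$ equals $Sw$, and $g$ is odd. By (5), the least squares fit therefore gives $\xi_l\approx_\alpha\operatorname{sign}(\Delta_l)w_l$. Both $w_0$ and $\varepsilon$ are at least $1/\Lambda$. So for large $A_1$, every sign is correct and every error in the theorem is at most $\varepsilon$.

We have used six events: the sampling bound, Lemma 3 for each anchor, the Gaussian event for each anchor, and the separation of the $|\Delta_l|$. Each fails with probability at most $0.01$.

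After forming $\widehat T$, the algorithm solves linear systems and eigenvalue problems of size polynomial in $n$. All the bounds above tolerate inverse-polynomial errors, so $O(\log\Lambda)$ bits of precision suffice. The running time is therefore polynomial in $\Lambda$. ∎
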